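# Test Energy Needed to Find a Stabilizing PI Gain for Noisy LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free tuning of a proportional-integral (PI) controller usually starts from a stabilizing gain. We ask how much test-signal energy is needed to find one for an unknown noisy plant with $m$ inputs and $m$ outputs. A stabilizing proportional gain is given, and the duration of the tests is unrestricted. Let $\sigma_1,\dots,\sigma_m$ be the singular values of the noise-normalized steady-state gain, and let $m\to\infty$ with condition number $m^{o(1)}$. If these values and the input singular directions are known, adaptive tests have the sharp worst-case threshold

$$T_\star=\min_{s_1,\dots,s_m>0}\ \frac12\sum_{i,j}\frac{s_i^2}{\sigma_i^2\,s_j(s_i+s_j)}.$$

Above it, an explicit algorithm succeeds with probability tending to one. Below it, no method can guarantee more than $1/2+o(1)$. Without this knowledge, the algorithm succeeds above $\frac14(\sum_i\sigma_i^{-1})^2$, which is within a factor $1+\log m$ of $T_\star$. For tests fixed in advance, the sharp thresholds are $(\sum_i\sigma_i^{-1})^2$ with the knowledge and $m\sum_i\sigma_i^{-2}$ without it.

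## I. Introduction

Integral action can be switched on only when something is known about the plant. For one loop, the sign of the steady-state gain is enough. For $m$ loops, Davison's tuning regulator [2] measures the steady-state gain matrix by $m$ step tests and uses a small multiple of its inverse as the integral gain.

Kiyota and Sato [1] analyze these step tests under Gaussian process and measurement noise. Under a signal-to-noise condition, they use the tests to estimate the feedforward term of a two-degree-of-freedom PI controller. They then tune the PI gain by a zeroth-order method, starting from a stabilizing PI gain that is assumed to be given. Without noise, the tests of their first stage would supply this gain. We ask at what noise level they cease to do so, and how much better other tests can be.

The closest earlier work is on experiment design for integral controllability. The underlying eigenvalue and determinant conditions are treated by Morari [3]. Koung and MacGregor [4] recommend strong excitation of the low-gain directions. Darby and Nikolaou [5] optimize the inputs under a sufficient condition imposed on a confidence ellipsoid. To our knowledge, this literature gives neither sharp thresholds nor lower bounds that cover all experiments and all PI gains.

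Limits on learning a stabilizing state feedback are studied in [6] and, for bounded noise, in [7], where short experiments are compared with a plant-informed oracle up to constant factors. The sign of a determinant, which is central here, has been studied for noiseless quantum matrix-vector queries [8], [9].

Our contributions are as follows. The first three concern square plants with $m\to\infty$ and condition number $m^{o(1)}$.

- We determine the threshold $T_\star$ for adaptive tests when the singular values and input singular directions are known. The lower bound covers model-based and model-free methods alike.
- We give an adaptive test that needs no such knowledge and succeeds above $\frac14(\sum_i\sigma_i^{-1})^2$. This is a quarter of what preplanned tests need even with the knowledge.
- We determine the thresholds for preplanned tests. Davison's equal steps are optimal when the input directions are unknown.
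- We reduce stabilization to one bit. For every $m$, in the Bayesian model used below, data that determine the sign of the determinant with error probability $\delta$ also determine a stabilizing integral gain, up to detuning, with error probability at most $m\delta$.

Section II fixes the model and Section III states the problem. Section IV presents the designs, Section V the lower bounds, and Section VI two examples. Section VII concludes. The proofs are in the Appendix.

*Notation:* Singular values are indexed in increasing order, $s_1(L)\le\dots\le s_m(L)$. A matrix is positive stable if all its eigenvalues have positive real part. $\mathrm O(m)$ is the orthogonal group and $dU$ is its Haar probability measure. The symbols $\xi$ and $\Xi$ denote a vector and a matrix with independent standard normal entries. The letter $c$ denotes absolute constants. Symbols introduced in a proof are local to it.

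## II. Preliminaries

We take the plant and controller of [1] with $u,y\in\mathbb R^m$ and $m\ge2$:

$$\dot x=Ax+Bu+w,\qquad y=Cx+v,\qquad x(0)\sim\mathcal D,\tag{1}$$

$$u=K_Pe+K_Iz+u_0,\qquad \dot z=e=y^\star-y .$$

The state dimension is arbitrary, and $w,v$ are independent Gaussian white noises with intensities $W,V$. The gain $(K_P,K_I)$ is *stabilizing* if $\begin{pmatrix}A-BK_PC&BK_I\\-C&0\end{pmatrix}$ is Hurwitz.

**Assumption 1.** A gain $K_P'$ is known for which $A_K=A-BK_P'C$ is Hurwitz. The matrices

$$G=-CA_K^{-1}B,\qquad \Phi=CA_K^{-1}WA_K^{-\top}C^\top+(I-GK_P')V(I-GK_P')^\top$$

are nonsingular.

The gain $K_P'$ and the nonsingularity of $G$ are also assumed in [1]. The matrix $\Phi$ is the spectral density of the output noise at frequency zero. Define

$$P=(G^\top\Phi^{-1}G)^{1/2},$$

with eigenvalues $\sigma_1\le\dots\le\sigma_m$ and condition number $\kappa=\sigma_m/\sigma_1$. Then $\Phi^{-1/2}G$ is an orthogonal matrix times $P$. Thus $P$ tells how strongly each input direction acts, but not which output direction it moves.

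We use two classical facts.

- **(F1)** If $GK$ is positive stable, then $(K_P',\eta K)$ is stabilizing for all small $\eta>0$ [2], [3].
- **(F2)** Let $D_\beta=\operatorname{diag}(1,\beta,\dots,\beta^{m-1})$. If the leading principal minors $\Delta_1,\dots,\Delta_m$ of $X$ are positive, then $XD_\beta$ is positive stable for all small $\beta>0$. Indeed, its eigenvalues are $\beta^{k-1}(\Delta_k/\Delta_{k-1}+o(1))$, with $\Delta_0=1$. This is the construction of Fisher and Fuller [10].

## III. Problem Formulation

A *design* performs finitely many runs of (1), of bounded total duration, with $u=-K_P'y+u_0(t)$. Each run has a fresh initial state and fresh noise. The test signal $u_0$ may depend causally on all earlier outputs and on private randomness. The design then returns a PI gain. Its *energy* is $\mathcal E=\int\|u_0\|^2dt$, summed over the runs.

A design is *preplanned* if $u_0$ is deterministic, and *adaptive* in general. It is *informed* if it may use $P$, and *blind* otherwise.

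**Problem 1.** For each kind of design, find the least energy with which a stabilizing PI gain can be returned with high probability, in the worst case over plants with given $\sigma_1,\dots,\sigma_m$.

We solve this asymptotically, along sequences of plants indexed by $m$.

**Assumption 2.** $m\to\infty$ and $\kappa=m^{o(1)}$.

The answer involves three quantities:

$$T_{\rm D}=m\sum_i\sigma_i^{-2},\qquad T_{\rm N}=\Big(\sum_i\sigma_i^{-1}\Big)^2,\qquad T_\star=\min_{s\in(0,\infty)^m}\sum_i\frac{J_i(s)}{\sigma_i^2},\tag{2}$$

where

$$J_i(s)=\frac12\sum_{j=1}^m\frac{s_i^2}{s_j(s_i+s_j)}.$$

**Lemma 1.** The objective in (2) is scale invariant and convex in $\log s$. It has a minimizer $s^\star$ with $\sum_i1/s_i^\star=2$ and $m/(2\kappa^2)\le s_i^\star\le\kappa^2m/2$. With $T_0=\frac14\sum_{i,j}\min(\sigma_i,\sigma_j)^{-2/3}\max(\sigma_i,\sigma_j)^{-4/3}$,

$$\frac{m^2}{4\sigma_m^2}\le T_0\le T_\star\le2T_0,\qquad T_\star\le\frac{T_{\rm N}}4\le\min\{\kappa^{1/3},\,1+\log m\}\,T_\star .$$

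*Proof.* See Appendix A. ∎

## IV. Proposed Method

### A. Reduction to a Static Model

A *step test* with vector $q$ applies $u_0=q/\sqrt\tau$ on $[0,\tau]$ and records $\bar y=\tau^{-1/2}\int_0^\tau y\,dt$. Its energy is $\|q\|^2$. Unlike the tests of [1], it averages the output instead of reading its final value.

We first run $N_0$ tests with $q=0$ and let $\hat\Phi$ be the average of $\bar y\bar y^\top$. We then draw a Haar matrix $U_0$ and put $\Psi=U_0\hat\Phi^{-1/2}$. The *response* of each later test is $r=\Psi\bar y$. Its idealization is the static model

$$r=Mq+\xi,\qquad M=UP,\qquad U\text{ Haar distributed}.\tag{3}$$

**Lemma 2.** Suppose that a procedure uses a fixed number of tests with bounded $q$, and that in model (3) it returns $\tilde K$ with $M\tilde K$ positive stable with probability greater than $1-\delta$. Run it on any plant that satisfies Assumption 1 and has this $P$. If $N_0$ is large, then $\tau$ is large, and then $\eta$ is small, the gain $(K_P',\eta\tilde K\Psi)$ is stabilizing with probability greater than $1-\delta$.

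*Proof.* See Appendix A. ∎

The parameters $N_0,\tau,\eta$ cost no energy. In Theorems 1 and 2 they are chosen as in Lemma 2.

### B. Preplanned Tests

For $\Lambda\succ0$, use the $m$ columns of $\Lambda^{1/2}$ as test vectors. The energy is $\operatorname{tr}\Lambda$. Davison's rule returns $\tilde K=\hat M^{-1}$, where $\hat M=(r_1\ \cdots\ r_m)\Lambda^{-1/2}$.

**Theorem 1.** Let Assumptions 1 and 2 hold and fix $\epsilon>0$. Davison's rule gives a stabilizing PI gain with probability tending to one in each of the following cases.

1. Blind: $\Lambda=(T/m)I$ with $T\ge(1+\epsilon)T_{\rm D}$.
2. Informed: $\Lambda=TP^{-1}/\operatorname{tr}P^{-1}$ with $T\ge(1+\epsilon)T_{\rm N}$.

*Proof.* See Appendix D. ∎

**Remark 1.** In the normalization (3), the signal-to-noise condition of [1, Theorem 1] reads $T\ge32m^3/\sigma_1^2$, which is at least $32m\,T_{\rm D}$. That condition controls a norm of the estimation error. Stabilization requires only a bound on a spectral radius.

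### C. Adaptive Tests

Algorithm 1 accumulates the correlation $F$ between responses and test directions. It always tests the direction in which $F$ is weakest. The preference for weak directions comes from [4]. Here it is applied to $F$, rather than to an estimate of the gain, and it is renewed after every small step.

> **Algorithm 1** (Weakest-direction testing)
>
> **Require:** an input weight $\Pi$, a budget $\bar T>0$, an integer $N$, and $\beta>0$.
>
> 1. Set $F=0$, $\omega_1=\dots=\omega_N=\bar T/N$, and $\omega_{N+1}=\bar T/m$.
> 2. For $k=1,\dots,N+1$:
>    - let $d_k$ be a unit right singular vector of $F$ for $s_1(F)$;
>    - run a step test with $q_k=\sqrt{\omega_k}\,\Pi d_k$ and obtain $r_k$;
>    - set $F\leftarrow F+\sqrt{\omega_k}\,r_kd_k^\top$.
> 3. **Return** $\tilde K=\Pi F^\top D_\beta$.

Let $S_\star$ be obtained from a spectral decomposition of $P$ by replacing each $\sigma_i$ with $s_i^\star$.

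**Theorem 2.** Let Assumptions 1 and 2 hold and fix $\epsilon>0$. For sufficiently large $N$ and then sufficiently small $\beta$, Algorithm 1 gives a stabilizing PI gain with probability tending to one in each of the following cases.

1. Blind: $\Pi=I$ and $\bar T\ge(1+\epsilon)T_{\rm N}/4$. The energy is $(1+1/m)\bar T$.
2. Informed: $\Pi=P^{-1}S_\star$ and $\bar T=1+m^{-1/10}$, and the algorithm is aborted before its energy exceeds $(1+\epsilon)T_\star$.

*Proof.* See Appendix E. ∎

**Remark 2.** The factor $D_\beta$ closes the $m$ integral loops on widely separated time scales. The result is an initial point for tuning, and we claim no stability margin for it. Once the loops are closed, the time average of $u$ converges to the equilibrium input, which is the feedforward term sought in [1].

## V. Comparison with Arbitrary Designs

The lower bounds hold already for the first-order lags

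$$\dot x=-x+UPu,\qquad y=x+v,\qquad x(0)=0,\qquad U\in\mathrm O(m),\tag{4}$$

with $V=I$ and $K_P'=0$. These plants have $G=UP$ and $\Phi=I$. The design may know everything about (4) except $U$.

**Theorem 3.** Let Assumption 2 hold, fix $\epsilon\in(0,1)$, and let $U$ in (4) be Haar distributed. In each of the following cases, the design returns a stabilizing PI gain with probability at most $1/2+o(1)$.

1. The design is adaptive and always has $\mathcal E\le(1-\epsilon)T_\star$.
2. The design is preplanned and $\mathcal E\le(1-\epsilon)T_{\rm N}$.
3. The design is preplanned, $\mathcal E\le(1-\epsilon)T_{\rm D}$, and the eigenvectors of $P$ are chosen adversarially after the test signal is fixed.

*Proof.* See Appendix F. ∎

Because of the random rotation $U_0$, the success probability of the designs in Section IV is the same for every $U$ in (4). One choice of their parameters therefore serves the whole family. Table I collects the resulting thresholds.

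**Table I.** Energy thresholds under Assumptions 1 and 2.

| | Blind | Informed |
|---|---|---|
| Preplanned | $T_{\rm D}$ | $T_{\rm N}$ |
| Adaptive | between $T_\star$ and $T_{\rm N}/4$ | $T_\star$ |

**Remark 3.** In outline, the formula for $T_\star$ arises as follows. The data are summarized by a matrix with singular values $s_i$. They determine $\det U$ when $\sum_i1/s_i$ falls below $2$. On that surface the energy already spent is about $\sum_iJ_i(s)/\sigma_i^2$ when the singular directions are aligned with $P$, whatever path the experiment took. The weight $\Pi$ steers the experiment to the cheapest point of the surface.

## VI. Examples

Suppose that half of the $\sigma_i$ equal $1$ and the other half equal $10$. All pairs in (2) can then be minimized simultaneously, so

$$T_\star=\frac{m^2}{16}\Big(1.01+2\min_{t>0}\frac{1+0.01t^3}{t(1+t)}\Big).$$

The values of $T_{\rm D}$, $T_{\rm N}$, $T_{\rm N}/4$ and $T_\star$ are approximately $0.505m^2$, $0.303m^2$, $0.0756m^2$ and $0.0724m^2$. The blind algorithm is within 5% of the informed optimum, while Davison's equal steps need about seven times that optimum.

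Next let $\sigma_k=\max\{k/m,1/\kappa\}$ with $\kappa\to\infty$ and $\kappa=m^{o(1)}$. Then

$$T_{\rm D}\sim2\kappa m^2,\qquad T_{\rm N}\sim m^2\log^2\kappa,\qquad T_0\sim\tfrac32m^2\log\kappa .$$

By Lemma 1, the three sharp thresholds have three different orders. In particular, the gain from adaptation is unbounded even for an informed experimenter.

## VII. Conclusion

For large square plants with subpolynomial condition number, we have found the test energy needed to obtain a stabilizing PI gain by preplanned designs and by informed adaptive designs. For blind adaptive designs we have located it within a factor $\min\{\kappa^{1/3},1+\log m\}$, and its exact value remains open. Nonsquare plants, bounds on the test duration, and prescribed stability margins are not treated here.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For a pair $(i,j)$ put $e^{2x}=\sigma_i/\sigma_j$ and $e^{2y}=s_i/s_j$. Averaging the terms $(i,j)$ and $(j,i)$ writes the objective as

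$$\frac14\sum_{i,j}\frac{\cosh(3y-2x)}{\sigma_i\sigma_j\cosh y}.$$

Since $\cosh y\le e^{2|x|/3}\cosh(y-2x/3)\le e^{2|x|/3}\cosh(3y-2x)$, this is at least $T_0$. The choices $s_i=\sigma_i^{2/3}$ and $s_i=\sigma_i$ give $T_\star\le2T_0$ and $T_\star\le T_{\rm N}/4$.

Termwise comparison gives $4T_0\ge\kappa^{-1/3}T_{\rm N}$ and $4T_0\ge\sum_k(2k-1)\sigma_k^{-2}$. The last sum is at least $m^2/\sigma_m^2$, and by Cauchy–Schwarz it is at least $T_{\rm N}/(1+\log m)$.

The objective also equals $\frac12\sum_{i,j}\sigma_i^{-2}t^2/(1+t)$ with $t=s_i/s_j$. It diverges when a ratio does, so a minimizer exists. Normalize it by $\sum_i1/s_i=2$, which implies $\sum_is_i\ge m^2/2$. The derivative of $t^2/(1+t)$ in $\log t$ is $\psi(t)=t(1-(1+t)^{-2})$. It is increasing, which proves convexity. At the minimizer,

$$\sigma_i^{-2}\sum_j\psi(s_i/s_j)=\sum_j\sigma_j^{-2}\psi(s_j/s_i).$$

We have $\psi(t)\ge3t/4$ for $t\ge1$ and $\psi(t)\le3/4$ for $t\le1$. At the largest $s_i$ this gives $2s_i\le\kappa^2m$. At the smallest it gives $\sum_js_j/s_i\le\kappa^2m$. ∎

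*Proof of Lemma 2.* Integrating the state equation gives

$$\bar y=Gq+\Phi^{1/2}\xi+\tau^{-1/2}CA_K^{-1}(x(\tau)-x(0)).$$

Given $x(0)$, this is Gaussian, and its mean and covariance tend to $Gq$ and $\Phi\succ0$ uniformly for bounded $q$. Hence, as $\tau\to\infty$, the joint law of the finitely many records converges in total variation to that of the model $\bar y=Gq+\Phi^{1/2}\xi$.

In that model, $\hat\Phi\to\Phi$ in probability as $N_0\to\infty$. The joint law of $M=U_0\Phi^{-1/2}G$ and the responses therefore converges in total variation to that of (3), and $\Psi G-M\to0$ in probability. So $\Psi G\tilde K$ converges in distribution to $M\tilde K$. The matrix $G\tilde K\Psi$ is similar to $\Psi G\tilde K$, and the positive stable matrices form an open set. The portmanteau theorem, (F1) and Fatou's lemma finish the proof. ∎

### B. The Posterior Distribution

Both (3) and (4) are cases of the observation model

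$$dY=UP\,a(t)\,dt+db(t),\tag{5}$$

where $b$ is a standard Brownian motion, $a$ is a causal function of the data, and $\int\|a\|^2dt$ is bounded. For (3), take $a=q_k$ on the $k$-th unit interval. For (4), concatenate the runs and let $\dot a=-a+u_0$, with $a=0$ at the start of each run. Then $\int\|a\|^2dt\le\mathcal E$. Define

$$\Lambda=\int aa^\top dt,\qquad L=P\int a\,dY^\top .$$

For any square matrix $L$, let $\mathbb P_L$ be the law on $\mathrm O(m)$ with density proportional to $e^{\operatorname{tr}(UL)}$. Put

$$\rho(L)=\mathbb E_L\operatorname{sign}\det(UL),\qquad H(L)=\mathbb E_L[LU].$$

Let $L=R_1SR_2^\top$ be a singular value decomposition with $S=\operatorname{diag}(s_i)$. Invariance of Haar measure gives $\rho(L)=\rho(S)$. Conjugation by diagonal sign matrices shows that $\mathbb E_SU=\operatorname{diag}(g_i)$ for some $g_i$. Thus

$$H(L)=R_1\operatorname{diag}(h_i)R_1^\top,\qquad h_i=s_ig_i .$$

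If $L$ is singular, a reflection shows that $\mathbb E_L\det U=0$.

**Lemma 3.** In (5) with Haar distributed $U$, the posterior law of $U$ is $\mathbb P_L$. Moreover,

$$\mathbb E\Lambda=P^{-1}\,\mathbb EH(L)\,P^{-1},\qquad \mathbb E\big(\operatorname{tr}(P^{-2}H(L))-\operatorname{tr}\Lambda\big)^2\le\sigma_1^{-2}\,\mathbb E\operatorname{tr}\Lambda .\tag{6}$$

*Proof.* By Girsanov's theorem the likelihood is $\exp(\operatorname{tr}(UL)-\frac12\int\|Pa\|^2dt)$, and the second term does not involve $U$. Next,

$$P^{-1}(LU)^\top P^{-1}=\Lambda+(UP)^{-1}\int db\,a^\top .$$

The last term has mean zero, and its trace has second moment at most $\sigma_1^{-2}\mathbb E\operatorname{tr}\Lambda$. Condition on the data and apply Jensen's inequality. ∎

The next lemma, together with (F2), is the reduction to one bit.

**Lemma 4.** For nonsingular $L$ we have $0\le\rho(L)\le\tanh s_1$ and $H(L)\succeq0$. Under $\mathbb P_L$, all leading principal minors of $UL$ are positive with probability at least $1-m(1-\rho(L))/2$.

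*Proof.* Fix $1\le k<m$, and let $X_1,X_2$ be the diagonal blocks of $X=UL$ of sizes $k$ and $m-k$. They are almost surely nonsingular. Represent a Haar matrix as $U=\operatorname{diag}(U_1,U_2)U'$ with three independent Haar factors, and tilt by $e^{\operatorname{tr}X}=e^{\operatorname{tr}X_1}e^{\operatorname{tr}X_2}$.

Given $U'$, the blocks are independent, their singular values are fixed, and $\operatorname{sign}\det X_i$ has mean $\rho(X_i)$. The sign $\varepsilon$ of $\det X\det X_1\det X_2$ depends only on $U'$. Therefore

$$\rho(L)=\mathbb E_L[\varepsilon\,\rho(X_1)\rho(X_2)],\qquad \mathbb E_L\operatorname{sign}\det X_1=\mathbb E_L\,\rho(X_1).\tag{7}$$

For $L=S$ and $k=1$, the cofactor of $U_{11}$ is $U_{11}\det U$, so $\varepsilon=1$. With $\zeta=|U_{11}|$ we get

$$\rho(S)=\mathbb E_S[\tanh(s_1\zeta)\,\rho(X_2)],\qquad g_1=\mathbb E_S[\zeta\tanh(s_1\zeta)].\tag{8}$$

The same holds for any other index. Induction on $m$ gives the first assertions. Now (7) shows that the sign of every leading minor has mean at least $\rho(L)$. A union bound finishes the proof. ∎

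### C. Estimates for the Posterior

Brézin and Gross [11] computed a large-$m$ phase transition of the analogous unitary integral at a critical value of $\sum_i1/s_i$. Green and Samuel [12] proposed the determinant as an order parameter for such transitions. We need inequalities for finite $m$ and prove them directly. In this subsection $L$ is nonsingular with singular values $s_i$.

**Lemma 5.** Fix $i$. Let $\alpha=\frac12\sum_{j\ne i}(s_i+s_j)^{-1}$ and $\nu=\min_{j\ne i}(s_i+s_j)$. For $x\ge0$,

$$\mathbb P_S\Big(1-|U_{ii}|\ge\alpha+\sqrt{2\alpha x/\nu}+x/\nu\Big)\le6\sqrt m\,e^{-x/3}.\tag{9}$$

Consequently,

$$h_i\ge s_i-\frac12\sum_j\frac{s_i}{s_i+s_j}-c\sqrt{m\log m}.\tag{10}$$

*Proof.* The order of the $s_j$ plays no role, so take $i=1$. By the proof of Lemma 4, $\det U=1$ has conditional probability at least $1/2$ given $|U_{11}|$. It therefore suffices to prove (9) for $1-U_{11}$, conditionally on $\det U=1$, with $3$ in place of $6$.

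Put $\Omega=(U^{1/2}-U^{-1/2})/2$, using the principal root. This matrix is skew-symmetric, and $(U+U^\top)/2=I-2\Omega^\top\Omega$. Its singular values are given by $\lambda_k=\sin(\vartheta_k/2)$, where $\vartheta_k$ are the rotation angles of $U$.

By Weyl's formula, under Haar measure the angles have density proportional to $\prod_{k<l}(\lambda_k^2-\lambda_l^2)^2$, times $\prod_k\lambda_k^2$ if $m$ is odd. The same expression is the density of the $\lambda_k$ under Lebesgue measure on skew-symmetric matrices. Since $d\vartheta_k=2(1-\lambda_k^2)^{-1/2}d\lambda_k$, the tilted density of $\Omega$ is proportional to

$$\exp\Big(-2\sum_{j<k}(s_j+s_k)\Omega_{jk}^2\Big)\det(I+\mathrm i\Omega)^{-1/2}\quad\text{on }\{I+\mathrm i\Omega\succ0\}.$$

Condition on the lower right block $\Omega'$ of size $m-1$, and let $z=(\Omega_{j1})_{j\ge2}$. Then $1-U_{11}=2\|z\|^2$. The Schur complement of $I+\mathrm i\Omega'$ is $1-Q(z)$, where $Q(z)=z^\top(I+\mathrm i\Omega')^{-1}z$ is a real positive definite form. Let $\gamma$ be the law of independent centered normal $z_j$ with variances $1/(4(s_1+s_j))$, and let $\gamma'$ be $\gamma$ conditioned on $Q<1$. The law of $z$ is $\gamma'$ reweighted by $f=(1-Q)^{-1/2}\ge1$.

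Let $\mathcal A$ be the event that $2\|z\|^2$ reaches the threshold in (9). The Laurent–Massart inequality [13] states that $\sum_jw_j(\xi_j^2-1)\ge2\|w\|_2\sqrt x+2\|w\|_\infty x$ has probability at most $e^{-x}$ when $w_j\ge0$. It gives $\gamma(\mathcal A)\le e^{-x}$. Symmetric convex sets are positively correlated under a centered Gaussian law [14], so also $\gamma'(\mathcal A)\le e^{-x}$.

Scaling gives $\gamma'(Q\le t)\ge t^{(m-1)/2}$ for $t\le1$, and hence $\gamma'(1-Q\le t)\le mt$. Integrating this tail gives $\int f^{3/2}d\gamma'\le4m^{3/4}$. By Hölder's inequality, the probability of $\mathcal A$ is at most $(4m^{3/4})^{2/3}e^{-x/3}\le3\sqrt m\,e^{-x/3}$. This proves (9).

Since $\nu\ge s_i$, integrating (9) gives

$$1-\mathbb E_S|U_{ii}|\le\alpha+c\sqrt{\alpha\log m/s_i}+c\log m/s_i .$$

By (8) and $t\tanh t\ge t-1$, we have $h_i\ge s_i\mathbb E_S|U_{ii}|-1$. As $\alpha s_i\le m/2$, (10) follows. ∎

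**Lemma 6.** If $0<\gamma<1/2$ and $\sum_{j\ge2}1/s_j\le2-4\gamma$, then $1-\rho(L)\le8m^{3/2}e^{-\gamma^2s_1/24}$.

*Proof.* Fix $b>0$. We show by induction on $n\le m$ that every nonsingular $n\times n$ matrix with $s_j\ge b$ for $j\ge2$ and $\sum_{j\ge2}1/s_j\le2-4\gamma$ satisfies

$$1-\rho\le2e^{-2\gamma s_1}+8(n-1)\sqrt m\,e^{-\gamma^2b/24}.$$

For $n=1$, this follows from $\rho=\tanh s_1$. For $n\ge2$, use (8). In (9) we have $\alpha\le1-2\gamma$ and $\nu\ge b$. The choice $x=\gamma^2b/8$ gives $\mathbb P_S(\zeta\le\gamma)\le6\sqrt m\,e^{-\gamma^2b/24}$.

With $S'=\operatorname{diag}(s_2,\dots,s_n)$, we have $X_2^\top X_2=S'(I-ww^\top)S'$ for a vector with $\|w\|^2=1-\zeta^2$. Thus $s_1(X_2)\ge\zeta b$, and interlacing gives $s_j(X_2)\ge s_j$ for $2\le j\le n-1$. On $\{\zeta>\gamma\}$, apply the induction hypothesis to $X_2$ and use $1-\tanh(s_1\zeta)\le2e^{-2\gamma s_1}$. This completes the induction. Finally take $b=s_1$. ∎

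**Lemma 7.** For every $b>0$,

$$\rho(L)\le\bar\rho_b(L):=\exp\Big(2b-\sum_j\operatorname{arsinh}(b/s_j)\Big).$$

*Proof.* We first show that

$$\sum_ig_i/s_i=\mathbb E_S\operatorname{tr}(US)^{-1}\le1.\tag{11}$$

Let $\chi_\lambda$ be the irreducible characters of $\mathrm{GL}_m$, and let $f^\lambda$ count standard tableaux. We use four standard facts [15, Chapters I and VII].

- $e^{\operatorname{tr}X}=\sum_\lambda f^\lambda\chi_\lambda(X)/|\lambda|!$, summed over partitions with at most $m$ parts.
- $\operatorname{tr}(X^{-1})\chi_\lambda=\sum_\nu\chi_\nu$, summed over the dominant weights $\nu$ obtained by lowering one entry of $\lambda$ by one.
- The representation $\nu$ has an $\mathrm O(m)$-fixed vector only if all entries of $\nu$ are even.
- The sum of $f^\lambda$ over all partitions obtained by adding a box to $\nu$ is $(|\nu|+1)f^\nu$.

The integral $I_\nu=\int\chi_\nu(US)\,dU$ is the trace of an orthogonal projection times a positive definite matrix, so $I_\nu\ge0$. It vanishes if $\nu_m=-1$. Hence

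$$\int\operatorname{tr}(US)^{-1}e^{\operatorname{tr}(US)}dU\le\sum_\nu\frac{f^\nu}{|\nu|!}I_\nu=\int e^{\operatorname{tr}(US)}dU,$$

which is (11).

We now use a maximum principle. Suppose that $\rho-\bar\rho_b=2\delta>0$ somewhere. For small $\varepsilon>0$, consider the nonempty set of pairs $(L,b)$ on which

$$\Theta=\rho(L)-\bar\rho_b(L)-\varepsilon\log(1+\|L\|_{\rm F}^2)\ge\delta .$$

On this set $L$ is bounded, and $s_1\ge\delta$ by Lemma 4. Also,

$$2b-m\operatorname{arsinh}(b/\delta)\le\log\bar\rho_b\le\log(1-\delta).$$

This confines $b$ to a compact subinterval of $(0,\infty)$ and bounds $\bar\rho_b$ below, independently of $\varepsilon$. So $\Theta$ has a maximizer, which we may take to be $(S,b)$ with $S$ diagonal and positive. Put $\mu_i=\sqrt{s_i^2+b^2}$. Stationarity in $b$ gives $\sum_i1/\mu_i=2$.

Let $\partial_{ki}=\partial/\partial L_{ki}$, and consider at $S$ the operator

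$$\mathcal L=\sum_i\mu_i\Big(\sum_k\partial_{ki}^2+2g_i\partial_{ii}\Big).$$

Near $S$, $\rho$ is the ratio of $\int\det U\,e^{\operatorname{tr}(UL)}dU$ to $Z=\int e^{\operatorname{tr}(UL)}dU$. Both integrals are fixed by $\sum_k\partial_{ki}^2$, because the rows of $U$ are unit vectors. At $S$, the gradient of $\log Z$ is $\operatorname{diag}(g_i)$. Hence $\mathcal L\rho=0$.

For a smooth function $\varphi$, second-order perturbation of singular values gives

$$\sum_k\partial_{ki}^2\sum_j\varphi(s_j)=\varphi''(s_i)+\sum_{j\ne i}\frac{s_i\varphi'(s_i)-s_j\varphi'(s_j)}{s_i^2-s_j^2},$$

extended by continuity when values coincide. For $\varphi(s)=-\operatorname{arsinh}(b/s)$ we have $s_i\varphi'(s_i)=b/\mu_i$ and $\varphi''(s_i)+\varphi'(s_i)^2\le-b/\mu_i^3$. Therefore

$$\begin{aligned}\frac{\mathcal L\bar\rho_b}{b\,\bar\rho_b}&\le-\sum_i\frac1{\mu_i^2}-\sum_{i\ne j}\frac1{\mu_j(\mu_i+\mu_j)}+2\sum_i\frac{g_i}{s_i}\\&=-\frac12\sum_i\frac1{\mu_i^2}-\frac12\Big(\sum_i\frac1{\mu_i}\Big)^2+2\sum_i\frac{g_i}{s_i}\le-\frac2m,\end{aligned}$$

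by (11) and Cauchy–Schwarz. Since $\mu_i\le\|S\|_{\rm F}+b$ and $|g_i|\le1$, the quantity $\mathcal L\log(1+\|L\|_{\rm F}^2)$ is bounded independently of $\varepsilon$. Thus $\mathcal L\Theta>0$ for small $\varepsilon$, which is impossible at a maximum. ∎

**Lemma 8.** If $\rho(L)\ge1/m$, then $\operatorname{tr}(P^{-2}H(L))\ge\big(1-c\kappa^2\sqrt{\log m/m}\big)T_\star$.

*Proof.* Put $\theta=\sqrt{\log m/m}$, $b=m\theta$, and $t_j=s_j+b$. Lemma 7 and $\operatorname{arsinh}(b/s_j)\ge b/t_j$ give $\sum_j1/t_j\le2+\theta$. Also,

$$\frac{s_i}{s_i+s_j}\le\frac{s_i+2b}{s_i+s_j+2b}\le\frac{t_i}{t_i+t_j}+\frac b{t_j}.$$

Using (10), and its consequence $s_i\le h_i+cm$, we obtain

$$J_i(t)=\frac{t_i}2\sum_j\frac1{t_j}-\frac12\sum_j\frac{t_i}{t_i+t_j}\le h_i+\theta s_i+cb\le(1+\theta)h_i+cb .$$

The diagonal $(p_i)$ of $R_1^\top P^{-2}R_1$ is a doubly stochastic image of $(\sigma_i^{-2})$. By Birkhoff's theorem, $\sum_ip_iJ_i(t)$ is an average of values of the objective in (2) at permutations of $t$. Hence

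$$T_\star\le(1+\theta)\operatorname{tr}(P^{-2}H(L))+c\,\theta m^2/\sigma_1^2 .$$

Finally, $m^2/\sigma_1^2\le4\kappa^2T_\star$ by Lemma 1. ∎

### D. Proof of Theorem 1

By Lemma 2 we may work in (3). Put $Y=(M\Lambda^{1/2})^{-1}$, so that $\hat MM^{-1}=I+\Xi Y$. It suffices to show that the spectral radius of $Y\Xi$ is less than one. In both cases of the theorem,

$$\|Y\|_{\rm F}^2=\operatorname{tr}(\Lambda^{-1}P^{-2})\le\frac1{1+\epsilon},\qquad\|Y\|_2\le\frac{\kappa}{\sqrt m}.$$

Let $k=\lceil\log^2m\rceil$, fix a unit vector $x_0$, and put $x_j=(Y\Xi)^jx_0$. Gram–Schmidt produces orthonormal $z_1,\dots,z_k$ with $x_{j-1}\in\operatorname{span}(z_1,\dots,z_j)$. Each $z_{j+1}$ is determined by $\Xi z_1,\dots,\Xi z_j$. Hence $\Xi'=(\Xi z_1\ \cdots\ \Xi z_k)$ is a standard Gaussian matrix, and $\|x_k\|\le\|Y\Xi'\|_2^k$.

The bound $\mathbb E\|Y\Xi'\|_2\le\|Y\|_{\rm F}+\sqrt k\|Y\|_2$ and Gaussian concentration [16, Section 10] give

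$$\|Y\Xi'\|_2\le\|Y\|_{\rm F}+2\sqrt k\|Y\|_2$$

with probability at least $1-e^{-k/2}$. Apply this to the $m$ coordinate vectors $x_0$. With probability $1-o(1)$, the spectral radius is at most

$$\|(Y\Xi)^k\|_{\rm F}^{1/k}\le m^{1/(2k)}\big((1+\epsilon)^{-1/2}+o(1)\big)<1.\qquad∎$$

### E. Proof of Theorem 2

By Lemma 2 we again work in (3).

**Lemma 9.** Let Assumption 2 hold. Run Algorithm 1 with $\Pi=I$, $\bar T\ge(1+m^{-1/10})T_{\rm N}/4$, and $N\ge m\bar T\sigma_m^2$. With probability $1-O(m^{-1/20})$, the final matrix $F$ satisfies

$$s_2(F)\ge s':=\sqrt{\bar T}\,(1-2m^{-1/2}),\qquad1-\rho(PF^\top)\le m^{-2}.$$

*Proof.* Let $F_k$ be the matrix after $k$ tests, and let $\ell_k$ be a unit left singular vector of $F_{k-1}$ paired with $d_k$. For any isometry $E_k:\mathbb R^{m-1}\to\ell_k^\perp$ we have $E_k^\top F_{k-1}d_k=0$, so

$$E_k^\top F_kF_k^\top E_k=E_k^\top F_{k-1}F_{k-1}^\top E_k+\omega_kE_k^\top r_kr_k^\top E_k.\tag{12}$$

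Define $\Gamma_0=0$ and $\Gamma_k=\Gamma_{k-1}+\omega_kE_k^\top r_kr_k^\top E_k$. We choose the $E_k$ so that the $m-1$ largest eigenvalues of $F_kF_k^\top$ dominate those of $\Gamma_k$ in order. If this holds at step $k-1$, choose $E_k$, as a function of the past, with $E_k^\top F_{k-1}F_{k-1}^\top E_k\succeq\Gamma_{k-1}$. Then (12) and Cauchy interlacing give it at step $k$.

The vectors $E_k^\top\xi_k$ are independent and standard normal. Hence $\Gamma_N=(\bar T/N)(\Xi+\Delta)(\Xi+\Delta)^\top$, where $\Xi$ is $(m-1)\times N$ and $\|\Delta\|_2\le\sqrt{\bar T}\sigma_m$. The least singular value of $\Xi$ is at least $\sqrt N-2\sqrt m$ with probability at least $1-e^{-m/2}$ [17, Theorem II.13]. Since $N\ge m\bar T\sigma_m^2\ge m^3/4$, this gives $s_2(F_N)\ge s'$ for large $m$. By (12), the last test does not decrease $s_2$.

The last test makes $s_1$ large. In the singular bases of $F_N$,

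$$F=\begin{pmatrix}\alpha&0\\z&S'\end{pmatrix},\qquad S'\succeq s'I .$$

Given $U$ and the past, $\alpha$ is normal with variance $\bar T/m$. With probability $1-O(m^{-1/20})$ we therefore have $|\alpha|\ge\sqrt{\bar T}m^{-11/20}$ and $\|z\|\le\bar T\sigma_m/m+2\sqrt{\bar T}$. Using $\sqrt{\bar T}\sigma_1\ge m/(2\kappa)$, we get

$$\|(PF^\top)^{-1}\|_2\le\frac1{\sigma_1}\Big(\frac1{s'}+\frac{1+\|z\|/s'}{|\alpha|}\Big)\le c\kappa m^{-9/20}.$$

Finally, $F^\top F\succeq s'^2(I-dd^\top)$ for a unit vector $d$. Interlacing gives $s_{j+1}(PF^\top)\ge s'\sigma_j$. For large $m$,

$$\sum_{j\ge2}\frac1{s_j(PF^\top)}\le\frac{\sqrt{T_{\rm N}}}{s'}\le2-\tfrac12m^{-1/10}.$$

Apply Lemma 6 with $\gamma=m^{-1/10}/8$. Then $\gamma^2s_1(PF^\top)\ge m^{1/4-o(1)}$, which gives the second assertion. ∎

*The blind case.* Here $L=PF^\top$ and $M\tilde K=ULD_\beta$. By Lemmas 3, 4 and 9, the leading principal minors of $UL$ are positive with probability $1-o(1)$. By (F2) and Fatou's lemma, a small deterministic $\beta$ makes $M\tilde K$ positive stable with probability $1-o(1)$.

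*The informed case.* Write $S=S_\star$ and $s_j=s_j^\star$, and first ignore the abort rule. Since $M\Pi=US$, the algorithm is the blind algorithm with $S$ in place of $P$. By Lemma 1, the condition number of $S$ is at most $\kappa^4$, and its value of $T_{\rm N}/4$ is $1$. So Lemma 9 applies with $L=SF^\top$, and the algorithm succeeds with probability $1-o(1)$. It remains to show that $\mathcal E/T_\star\to1$ in probability.

Put $\Lambda'=\sum_k\omega_kd_kd_k^\top$. Then

$$\operatorname{tr}\Lambda'=1+O(m^{-1/10}),\qquad\mathcal E=\operatorname{tr}(S^2P^{-2}\Lambda'),\qquad\mathbb E\Lambda'=S^{-1}\,\mathbb EH(L)\,S^{-1},$$

where the last identity is (6) with $S$ in place of $P$. Using $\sum_j1/s_j=2$, define

$$\phi(x)=\sqrt x-\frac12\sum_j\frac{\sqrt x}{\sqrt x+s_j}=\frac12\sum_j\frac{x}{s_j(\sqrt x+s_j)}.$$

This function is operator monotone, because $x/f(x)$ is operator monotone whenever $f>0$ is [18, Chapter V]. The matrix $D=S^{-2}\phi(S^2)$ satisfies

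$$\operatorname{tr}D=\tfrac14\Big(\sum_j1/s_j\Big)^2=1,\qquad\operatorname{tr}(S^2P^{-2}D)=T_\star .$$

On the event of Lemma 9 we have $s'\ge1$, so $LL^\top\succeq S(I-dd^\top)S$ for a unit vector $d$. By interlacing, for every $t>0$,

$$\sum_j\frac t{t+s_j(L)}\le1+\sum_j\frac t{t+s_j}.$$

Thus (10) and operator monotonicity give

$$H(L)\succeq\phi\big(S(I-dd^\top)S\big)-c\sqrt{m\log m}\,I .$$

The matrix $\phi(S^2)-\phi(S(I-dd^\top)S)$ is positive semidefinite. By interlacing, its trace is at most $\phi(\|S\|_2^2)\le\|S\|_2$. Off the event we use $H(L)\succeq0$. Therefore $\mathbb E\Lambda'\succeq D-\Delta$ for some $\Delta\succeq0$ with

$$\operatorname{tr}\Delta\le O(m^{-1/20})+\|S^{-1}\|_2^2\big(\|S\|_2+cm\sqrt{m\log m}\big)=O(m^{-1/20}).$$

The positive semidefinite matrix $\mathbb E\Lambda'-D+\Delta$ thus has trace $O(m^{-1/20})$. Since $\|S^2P^{-2}\|_2\le\kappa^6T_\star$ by Lemma 1, we conclude that $\mathbb E\mathcal E\le(1+o(1))T_\star$.

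Now apply (6) with the original $P$ and $a=q_k$, which gives the same $L$. Lemmas 8 and 9, Chebyshev's inequality, and $\sigma_1^2T_\star\ge m^2/(4\kappa^2)\to\infty$ show that the negative part of $\mathcal E/T_\star-1$ tends to zero in probability. It is bounded, so it also tends to zero in mean. The bound on $\mathbb E\mathcal E$ then forces the positive part to tend to zero in mean. Hence the abort has probability $o(1)$. ∎

### F. Proof of Theorem 3

For (4) with $M=UP$, the closed-loop characteristic polynomial is $\det(\lambda^2I+\lambda(I+MK_P)+MK_I)$. Stability requires $\det(MK_I)>0$, whatever $K_P$ is. A successful design therefore guesses $\det U$. By Lemma 3,

$$\mathbb P(\text{success})\le\tfrac12+\tfrac12\mathbb E\rho(L).\tag{13}$$

*Case 1.* We have $\operatorname{tr}\Lambda\le(1-\epsilon)T_\star$. By Lemma 8, for large $m$, the event $\rho(L)\ge1/m$ implies $\operatorname{tr}(P^{-2}H(L))-\operatorname{tr}\Lambda\ge\epsilon T_\star/2$. By (6), its probability is at most

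$$\frac4{\epsilon^2\sigma_1^2T_\star}\le\frac{16\kappa^2}{\epsilon^2m^2}.$$

Thus $\mathbb E\rho(L)\to0$.

The other two cases use an exact formula, obtained by a signed Kac–Rice computation.

**Lemma 10.** For nonsingular $X$,

$$\mathbb E\operatorname{sign}\det(X+\Xi)=\operatorname{sign}(\det X)\,\mathbb P(\|X^{-1}\xi\|<1).$$

*Proof.* Let $Y=X+\Xi$, and let $\varphi$ be the standard normal density on $\mathbb R^m$. Then $\operatorname{sign}\det Y=\int\det Y\,\varphi(Yw)\,dw$ almost surely, and Fubini's theorem applies.

Fix $w\ne0$. In an orthonormal basis containing $w/\|w\|$, the columns of $\Xi$ are independent and centered. Multilinearity of the determinant gives

$$\mathbb E[\det Y\mid Yw]=\det X\cdot\frac{w^\top X^{-1}Yw}{\|w\|^2}.$$

Put $t=1+\|w\|^2$. Since $Yw$ is normal with mean $Xw$ and covariance $\|w\|^2I$,

$$\mathbb E[Yw\,\varphi(Yw)]=t^{-m/2-1}\varphi(Xw/\sqrt t)\,Xw .$$

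The expectation sought is therefore $\det X\int t^{-m/2-1}\varphi(Xw/\sqrt t)\,dw$. The map $w\mapsto w/\sqrt t$ is a bijection onto the open unit ball with Jacobian $t^{-m/2-1}$, and the formula follows. ∎

For a preplanned design, $\Lambda$ is deterministic. If it is singular, then $\rho(L)=0$. Otherwise $\int dY\,a^\top=(M\Lambda^{1/2}+\Xi)\Lambda^{1/2}$, and Lemma 10 gives

$$\mathbb E\rho(L)=\mathbb E\operatorname{sign}\det(UL)=\mathbb P\Big(\sum_j\alpha_j\xi_j^2<1\Big),$$

where $\alpha_j$ are the eigenvalues of $P^{-1}\Lambda^{-1}P^{-1}$. It suffices to find weights with

$$0\le w_j\le\min\{\alpha_j,\,2\kappa^2/m\},\qquad\sum_jw_j\ge1+\epsilon .$$

Chebyshev's inequality then gives $\mathbb E\rho(L)\le8\kappa^4/(\epsilon^2m)\to0$.

*Case 2.* Let $z_j$ be orthonormal eigenvectors for the $\alpha_j$, and put $p_j=\|P^{-1}z_j\|/\operatorname{tr}P^{-1}$. Then

$$p_j\le\kappa/m,\qquad\sum_jp_j\ge1,\qquad\sum_jp_j^2/\alpha_j=\operatorname{tr}\Lambda/T_{\rm N}\le1-\epsilon .$$

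The weights $w_j=\max\{0,\,2p_j-p_j^2/\alpha_j\}$ have the required properties.

*Case 3.* Let $\lambda_j$ be the eigenvalues of $\Lambda$, and put $t=\sum_i\sigma_i^{-2}$. Give $P$ the eigenvectors of $\Lambda$, with its eigenvalues assigned by a permutation $\pi$. Then

$$\alpha_j=\frac1{\sigma_{\pi(j)}^2\lambda_j}\ge w_j:=\sigma_{\pi(j)}^{-2}\max\Big\{0,\ \frac2t-\frac{\lambda_j}{t^2}\Big\},\qquad w_j\le\frac{2\kappa^2}m .$$

The average of $\sum_jw_j$ over $\pi$ is at least $2-\operatorname{tr}\Lambda/T_{\rm D}\ge1+\epsilon$. Some $\pi$ therefore gives the required weights. Together with (13), this proves the theorem. ∎
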